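# Front-door Partitions: A Complete Criterion, a Zero–One Law and the Complexity of Front-door Reducibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph that violates the front-door criterion may still admit the front-door formula once more variables are added to the cause. Mao and Little proposed a criterion for this situation, together with an exhaustive search. We show that their criterion is sufficient but not necessary, and we give an exact one: the ancestors of the cause and the effect must split into five blocks, subject to rules on single arcs. Necessity holds in a strong form. If no such partition exists, then in one positive model every choice of enlarged cause, mediators and second-stage kernel has total variation error arbitrarily close to 1. For a fixed cause, valid mediators are known to be computable in linear time. We prove that allowing the cause to grow makes the problem NP-complete, even without latent confounding. We also solve it in $2^{q+d}$ linear-time passes, where $q$ counts non-descendants of the cause and $d$ counts non-trivial districts. The base 2 is optimal under the strong exponential time hypothesis.

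## 1 Introduction

In the graph $X\to M\to Y$, $X\leftrightarrow Y$, the effect of $X$ on $Y$ is identified although the two are confounded (Pearl, 1995). For sets of causes $\mathbf X^*$, effects $\mathbf Y^*$ and mediators $\mathbf M^*$, the *front-door formula* reads

$$
p(\mathbf y^*\mid do(\mathbf x^*))=\sum_{\mathbf m^*}p(\mathbf m^*\mid \mathbf x^*)\sum_{\mathbf x'}p(\mathbf y^*\mid \mathbf x',\mathbf m^*)\,p(\mathbf x'). \tag{1}
$$

If we add an observed node $U$ with $X\leftarrow U\to M$, then (1) fails for the cause $\{X\}$. It holds again for the joint effect of the *super-cause* $\{X,U\}$. Mao and Little (2025) asked which graphs can be repaired in this way. Their main theorem (their Theorem 2) states that (1) holds for some triple $(\mathbf X^*,\mathbf Y^*,\mathbf M^*)$ enlarging the given cause and effect exactly when some triple satisfies their *front-door reducibility* (FDR) criterion. Their algorithm, FDR-TID, looks for a triple in exponential time.

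Other work treats a fixed cause. Jeong et al. (2022) find mediators satisfying Pearl's criterion in polynomial time, and Wienöbst et al. (2024) in linear time. Wu and Robeva (2026) give weaker sufficient conditions. The closest result to ours is that of Freni et al. (2026), who characterize when (1) is valid for a given triple and find valid mediators for a given cause in linear time. Building on it, van der Zander et al. (2026) show that the minimal valid mediator sets are the minimal Wu–Robeva sets, and enumerate them. These results concern the single formula (1), and they leave exponentially many super-causes to be tried.

We settle the problem with a free super-cause.

1. **An exact criterion.** A valid triple exists if and only if the graph has a *front-door partition* into five blocks (Theorem 2). The FDR criterion is the case in which one particular block is empty. A five-node graph refutes the necessity claim of Mao and Little (Propositions 1 and 2).
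2. **A zero–one law.** Replace the inner sum of (1) by an arbitrary probability kernel, and let both the kernel and the triple depend on the true model. Without a partition, this still guarantees no error bound below 1 (Theorem 2). The law also holds for a fixed cause (Corollary 1), where the results above rule out only exact validity of (1).
3. **The complexity.** Both our criterion and the FDR criterion are NP-complete to decide. We give a fixed-parameter algorithm and a matching conditional lower bound (Theorems 4 and 5).

## 2 Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $\mathbf V$, and let $|\mathcal G|$ be its number of nodes plus arcs. We write $\mathcal G(\mathbf A)$ for an induced subgraph. The sets $\mathrm{Pa}(\mathbf A)$ and $\mathrm{Ch}(\mathbf A)$ contain all parents and all children of nodes of $\mathbf A$, and may meet $\mathbf A$. The ancestors $\mathrm{An}(\mathbf A)$ and descendants $\mathrm{De}(\mathbf A)$ include $\mathbf A$. The ends of a bidirected arc are *siblings*, and a *district* is a connected component under bidirected arcs.

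A *model* of $\mathcal G$ has independent exogenous variables: a noise variable for each node and a latent variable for each bidirected arc. Each node is a function of its parents, its noise and the latents on its arcs. State spaces are finite, of any size. Unless we say otherwise, models are *positive*: $p(\mathbf v)>0$ for all $\mathbf v$.

Fix disjoint non-empty sets $\mathbf X,\mathbf Y\subseteq\mathbf V$, and put $\mathbf V^-=\mathrm{An}(\mathbf X\cup\mathbf Y)$ and $\mathcal G^-=\mathcal G(\mathbf V^-)$. A *triple* consists of pairwise disjoint sets $\mathbf X^*\supseteq\mathbf X$, $\mathbf Y^*\supseteq\mathbf Y$ and $\mathbf M^*$. It is *valid* if (1) holds in every model.

Formula (1) passes $p(\mathbf m^*\mid\mathbf x^*)$ through one particular kernel. The error of the best kernel is a deficiency in the sense of Le Cam (1964).

**Definition 1 (Deficiency).** The deficiency of a triple in a model $\mathcal M$ is

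$$
\delta_{\mathcal M}(\mathbf X^*,\mathbf Y^*,\mathbf M^*)=\min_g\max_{\mathbf x^*}\ \mathrm{TV}\Big(p(\,\cdot\mid do(\mathbf x^*)),\ \sum_{\mathbf m^*}p(\mathbf m^*\mid\mathbf x^*)\,g(\,\cdot\mid\mathbf m^*)\Big).
$$

Here $g$ ranges over all probability kernels from $\mathbf M^*$ to $\mathbf Y^*$, and $\mathrm{TV}\in[0,1]$ is the total variation distance between laws of $\mathbf Y^*$.

A valid triple has deficiency 0 in every model.

## 3 Front-door partitions

### 3.1 The partition criterion

**Definition 2 (Front-door partition, FDP).** A front-door partition of $\mathcal G$ relative to $(\mathbf X,\mathbf Y)$ is a partition of $\mathbf V^-$ into possibly empty blocks $\mathbf C,\mathbf S,\mathbf K,\mathbf W,\mathbf R$ such that:

- **FDP1:** $\mathbf X\subseteq\mathbf S$, and $\mathbf Y$ is disjoint from $\mathbf S\cup\mathbf K\cup\mathrm{Pa}(\mathbf K)$.
- **FDP2:** The parents of each node lie in the blocks listed in Table 1.
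- **FDP3:** Each bidirected arc of $\mathcal G^-$ lies within $\mathbf K$, within $\mathbf W\cup\mathbf R$, or within $\mathbf C\cup\mathbf S\cup\mathbf R$.

Its *canonical triple* is $(\mathbf X^\circ,\mathbf Y,\mathbf M^\circ)$, where

$$
\mathbf X^\circ=\mathbf X\cup(\mathbf S\cap\mathrm{Pa}(\mathbf K)),\qquad
\mathbf M^\circ=(\mathbf W\cap\mathrm{Pa}(\mathbf K))\cup(\mathbf K\cap\mathrm{Pa}(\mathbf W\cup\mathbf R)).
$$

| Block | Parents | Children | Siblings |
|---|---|---|---|
| C | C | C, S, R | C, S, R |
| S | C, S | S, K | C, S, R |
| K | S, K, W | K, W, R | K |
| W | K, W | K, W, R | W, R |
| R | C, K, W, R | R | C, S, W, R |

*Table 1: Permitted neighbours in $\mathcal G^-$. The last two columns restate FDP2 and FDP3.*

The blocks $\mathbf S,\mathbf K,\mathbf R$ play the roles of $X,M,Y$ in Pearl's graph, and $\mathbf C$ holds observed confounders. The block $\mathbf W$ holds variables that may both affect $\mathbf K$ and be affected by it, while being confounded with the effect.

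**Theorem 1 (Adjustment from a partition).** Given a front-door partition, $(\mathbf X^*,\mathbf Y,\mathbf M^*)$ is valid whenever $\mathbf X^\circ\subseteq\mathbf X^*\subseteq\mathbf S$ and $\mathbf M^\circ\subseteq\mathbf M^*\subseteq(\mathbf K\cup\mathbf W)\setminus\mathbf Y$. In particular, the canonical triple is valid.

*Proof.* See Appendix B.1. ∎

These triples satisfy the conditions of Wu and Robeva, so Theorem 1 is an instance of their soundness theorem and extends to continuous variables. Our main result is the converse.

**Theorem 2 (Equivalence of exact adjustment, approximate adjustment and the partition criterion).** For every ADMG $\mathcal G$ and disjoint non-empty sets $\mathbf X,\mathbf Y$, the following are equivalent.

1. **Exact adjustment:** Some triple is valid.
2. **Partition criterion:** $\mathcal G$ has a front-door partition relative to $(\mathbf X,\mathbf Y)$.
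3. **Approximate adjustment:** There is a constant $c<1$ such that in every model some triple has deficiency at most $c$.

*Proof.* See Appendix B.4, which uses Lemmas 1 and 2 below. ∎

Thus $\sup_{\mathcal M}\min_{\text{triples}}\delta_{\mathcal M}$ is either 0 or 1. When it is 0, one triple and formula (1) serve for all models. Statement 3 needs unbounded state spaces: if $\mathbf Y$ has $N$ states, the uniform kernel already has error at most $1-1/N$.

We allow $\mathbf M^*=\emptyset$, whereas Mao and Little do not. This makes no difference when there is a directed path from $\mathbf X$ to $\mathbf Y$. Such a path must enter and leave $\mathbf K$, so $\mathbf M^\circ\neq\emptyset$.

### 3.2 Canonical triples

We now try to build a partition from a given super-cause and mediator set. When the construction fails, the obstruction yields a model of large deficiency.

**Definition 3 (Sealed pair).** Let $(\mathbf X^*,\mathbf Y,\mathbf M^*)$ be a triple, and define:

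- $\mathbf P=\mathrm{An}(\mathbf X^*)$.
- $\mathbf D$ is the set of ancestors of $\mathbf Y$ in $\mathcal G(\mathbf V\setminus\mathbf X^*)$.
- An arc within $\mathbf D$ is *private* if it is bidirected, or if it is directed and its tail is not in $\mathbf M^*$.
- $\mathbf K$ is the set of nodes reachable from $\mathrm{Ch}(\mathbf X^*)\cap\mathbf D$ along zero or more private arcs, traversed in either direction.
- $\mathbf A$ is the set of ancestors of $\mathbf K$ in $\mathcal G(\mathbf V\setminus\mathbf X^*)$, so that $\mathbf K\subseteq\mathbf A\subseteq\mathbf D$.

The pair $(\mathbf X^*,\mathbf M^*)$ is *sealed* if

- **S1:** $\mathbf K\cap\mathbf Y=\emptyset$, and
- **S2:** no node of $\mathbf A$ lies in $\mathbf P$ or has a sibling in $\mathbf P$.

The search defining $\mathbf K$ is a version of the usual search for the separator closest to the cause, which van der Zander et al. (2026) also use.

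**Lemma 1 (Sealed pairs give partitions).** If $(\mathbf X^*,\mathbf M^*)$ is sealed, there is a front-door partition with $\mathbf X^\circ\subseteq\mathbf X^*$ and $\mathbf M^\circ\subseteq\mathbf M^*$.

*Proof.* See Appendix B.2. ∎

**Lemma 2 (Unsealed pairs have maximal deficiency).** If $(\mathbf X^*,\mathbf M^*)$ is not sealed, then for every $c<1$ some model has $\delta_{\mathcal M}(\mathbf X^*,\mathbf Y,\mathbf M^*)>c$.

*Proof.* See Appendix B.3. ∎

The model hides the cause from the mediators by one-time pads (Shannon, 1949) and lets the effect decode it. It is related to the parity models of Shpitser and Pearl (2006).

**Theorem 3 (Completeness of canonical triples).** Every valid triple contains, componentwise, the canonical triple of a front-door partition.

*Proof.* If $(\mathbf X^*,\mathbf Y^*,\mathbf M^*)$ is valid, summing (1) over $\mathbf Y^*\setminus\mathbf Y$ shows that $(\mathbf X^*,\mathbf Y,\mathbf M^*)$ is valid. By Lemma 2 the pair is sealed, and Lemma 1 applies. ∎

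**Corollary 1 (Zero–one law for a fixed cause).** Let $\mathbf M$ be disjoint from $\mathbf X\cup\mathbf Y$. Then $\sup_{\mathcal M}\delta_{\mathcal M}(\mathbf X,\mathbf Y,\mathbf M)$ equals 0 if $(\mathbf X,\mathbf Y,\mathbf M')$ is valid for some $\mathbf M'\subseteq\mathbf M$, and equals 1 otherwise.

*Proof.* In the first case, use the kernel of (1) for $\mathbf M'$. Conversely, if the supremum is below 1, then $(\mathbf X,\mathbf M)$ is sealed by Lemma 2. Lemma 1 gives a partition with $\mathbf X^\circ=\mathbf X$ and $\mathbf M^\circ\subseteq\mathbf M$. Its canonical triple is valid by Theorem 1. ∎

### 3.3 Non-FDR examples

Appendix A recalls the conditions FDR1–3 of Mao and Little. They account for exactly four of the five blocks.

**Proposition 1 (The FDR criterion as a partition).** Some triple satisfies FDR1–3 if and only if there is a front-door partition with $\mathbf W=\emptyset$.

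*Proof.* See Appendix B.5. ∎

The fifth block is needed. For $t\ge1$, let $\mathcal G_t$ have the arcs

$$
X\leftrightarrow Y,\qquad X\to K_i\to Y\ \ (0\le i\le t),\qquad K_{i-1}\to W_i\to K_i,\ \ W_i\leftrightarrow Y\ \ (1\le i\le t).
$$

**Proposition 2 (Valid adjustment without FDR).** Relative to $(X,Y)$:

1. $\mathcal G_t$ has a valid triple, but no triple satisfies FDR1–3.
2. Merge the nodes of $\mathcal G_t$ into at most $t$ super-nodes, keeping $X$ and $Y$ apart and retaining all arcs between different super-nodes. If the result is acyclic, it has no valid triple.

*Proof.* For part 1, take $\mathbf S=\{X\}$, $\mathbf K=\{K_0,\dots,K_t\}$, $\mathbf W=\{W_1,\dots,W_t\}$ and $\mathbf R=\{Y\}$. This is a front-door partition, so Theorem 1 gives a valid triple.

Suppose a triple satisfies FDR1–3. Then $K_0,K_1\in\mathbf M^*$ by FDR1. Every position of $W_1$ gives a contradiction:

- If $W_1\in\mathbf X^*$, the arc $K_0\to W_1$ violates FDR2.
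- If $W_1\in\mathbf M^*$, the arc $W_1\leftrightarrow Y$ violates FDR3.
- If $W_1\in\mathbf Y^*$, the arc $K_1\leftarrow W_1$ violates FDR3.
- Otherwise, the path $K_1\leftarrow W_1\leftrightarrow Y$ violates FDR3.

For part 2, some $K_i$ and $K_j$ with $i<j$ share a super-node $B$. Acyclicity forces $W_j\in B$. Write $[X]$ and $[Y]$ for the super-nodes of $X$ and $Y$. If $B$ is one of them, then $[X]\to[Y]$. Otherwise $[X]\to B\to[Y]$ and $B\leftrightarrow[Y]$. In both cases Table 1 forces $[Y]\in\mathbf S\cup\mathbf K$, contrary to FDP1. Now apply Theorem 2. ∎

The five-node graph $\mathcal G_1$ therefore refutes Theorem 2 of Mao and Little. Their necessity argument shows that one do-calculus derivation of (1) needs FDR1–3, which does not exclude other derivations. Part 2 shows that merging into acyclic graphs of bounded size cannot give a complete criterion. This explains the cycle between $\mathbf K$ and $\mathbf W$ in Table 1. Acyclic and cyclic graphs of clusters are studied by Anand et al. (2023) and Yvernes et al. (2025), respectively.

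For a graph with no partition, add $U\to Y$ to the four-node example of the introduction. Then $U$ is a parent of both $X$ and $Y$, so $U\in\mathbf C$. The common child $M$ of $U$ and $X$ must lie in $\mathbf S$, which is incompatible with $M\to Y$. The effect is still identifiable by stratifying on $U$, but by Theorem 2 not by passing any $p(\mathbf m^*\mid\mathbf x^*)$ through a kernel.

## 4 Front-door partition identification algorithm

In this section all graphical notions refer to $\mathcal G^-$. Call a district *free* if it avoids $\mathbf X\cup\mathbf Y\cup\mathrm{Ch}(\mathbf Y)$. By FDP1 and FDP3, the block $\mathbf K$ is a union of free districts. Put

$$
q=|\mathbf V^-\setminus\mathrm{De}(\mathbf X)|,\qquad d=\text{the number of free districts with at least two nodes}.
$$

Algorithm 1 guesses $\mathbf C$ and the non-singleton districts in $\mathbf K$. The remaining constraints are Horn clauses on $\mathbf S$ and $\mathbf B=\mathbf S\cup\mathbf K\cup\mathbf W$.

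> **Algorithm 1: Front-door partition identification (FDP-ID)**
>
> **Input:** $\mathcal G,\mathbf X,\mathbf Y$. **Output:** a valid triple, or FAIL.
>
> For each $\mathbf C\subseteq\mathbf V^-\setminus\mathrm{De}(\mathbf X)$ with $\mathrm{Pa}(\mathbf C)\subseteq\mathbf C$, and each union $\mathbf K_0$ of non-singleton free districts disjoint from $\mathbf C$:
>
> 1. Let $\mathbf F$ be the union of $\mathbf K_0$ and all singleton free districts.
> 2. Compute the least sets $\mathbf S\subseteq\mathbf B\subseteq\mathbf V^-\setminus\mathbf C$ such that, for all $U,V\notin\mathbf C$:
>    - **H1:** $\mathbf X\subseteq\mathbf S$ and $\mathbf K_0\subseteq\mathbf B$.
>    - **H2:** If $U\to V$, then $V\in\mathbf S$ implies $U\in\mathbf S$, and $V\in\mathbf B$ implies $U\in\mathbf B$.
>    - **H3:** If $U\to V$ and $U\in\mathbf S$, then $V\in\mathbf B$. If moreover $V\notin\mathbf F$, then $V\in\mathbf S$.
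>    - **H4:** If $V\in\mathbf B$ has a parent in $\mathbf C$ or a sibling in $\mathbf C\cup\mathbf S$, then $V\in\mathbf S$.
> 3. If $\mathbf S\cap(\mathbf Y\cup\mathbf K_0)=\emptyset$, set $\mathbf K=(\mathbf B\setminus\mathbf S)\cap\mathbf F$, $\mathbf W=\mathbf B\setminus(\mathbf S\cup\mathbf F)$ and $\mathbf R=\mathbf V^-\setminus(\mathbf C\cup\mathbf B)$, and return the canonical triple.
>
> If no pass returns, output FAIL.

Consider the four-node example of the introduction, where $q=1$, $d=0$ and $\mathbf F=\{U,M\}$. For $\mathbf C=\{U\}$, rule H3 puts $M$ in $\mathbf B$, H4 puts it in $\mathbf S$, and H3 then puts $Y$ in $\mathbf S$. This pass fails. For $\mathbf C=\emptyset$ we get $\mathbf S=\{X,U\}$ and $\mathbf B=\{X,U,M\}$, and the output is $(\{X,U\},\{Y\},\{M\})$.

**Theorem 4 (Correctness, completeness and running time of FDP-ID).** FDP-ID returns a valid triple if one exists, and FAIL otherwise. It runs in time $O(2^{q+d}|\mathcal G|)$.

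*Proof.* See Appendix B.6. ∎

The time is linear when $q+d$ is bounded, however many descendants $\mathbf X$ has. By comparison, applying a fixed-cause algorithm to every super-cause takes $O(2^{|\mathbf V|}|\mathcal G|)$ time. The next theorem shows that neither parameter can be dropped unless P = NP.

**Theorem 5 (Hardness).** Deciding whether a valid triple exists is NP-complete for single nodes $X,Y$ in each of the following classes.

1. **Graphs without bidirected arcs** (so $d=0$). Deciding the FDR criterion is also NP-complete on this class. Under the exponential time hypothesis (ETH), neither problem can be solved in time $2^{o(|\mathcal G|)}$.
2. **Graphs in which every node descends from $X$** (so $q=0$). Under the strong exponential time hypothesis (SETH), there is no algorithm for this class with running time $(2-\varepsilon)^{d}|\mathcal G|^{O(1)}$, for any $\varepsilon\in(0,1)$.

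*Proof.* See Appendix B.7. ∎

In particular, FDR-TID has no polynomial-time replacement unless P = NP. Part 1 was suggested by the four-cycle $\mathbf C\to\mathbf S\to\mathbf K\to\mathbf R\leftarrow\mathbf C$ in Table 1, since retraction to such reflexive cycles is known to be hard (Larose, 2006). Our reduction is direct, because its inputs must be acyclic and may fix only two nodes.

## 5 Conclusion

Front-door partitions describe exactly the ADMGs in which some super-cause admits the front-door formula. In all other ADMGs, no second-stage kernel has a non-trivial worst-case guarantee. The criterion is NP-complete, and it can be decided in linear time when $q+d$ is bounded. We leave open whether the factor $2^q$ can be improved, and how the criterion extends to formulas that stratify on covariates.

## References

- T. V. Anand, A. H. Ribeiro, J. Tian and E. Bareinboim (2023). Causal effect identification in cluster DAGs. *AAAI*.
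- W. F. Dowling and J. H. Gallier (1984). Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming* 1.
- F. Freni, L. Henckel and S. Weichwald (2026). Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270.
- R. Impagliazzo and R. Paturi (2001). On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62.
- R. Impagliazzo, R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- H. Jeong, J. Tian and E. Bareinboim (2022). Finding and listing front-door adjustment sets. *NeurIPS*.
- B. Larose (2006). Taylor operations on finite reflexive structures. *Int. J. Math. Comput. Sci.* 1.
- L. Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- J. Mao and M. A. Little (2025). Front-door reducibility: Reducing ADMGs to the standard front-door setting via a graphical criterion. arXiv:2511.15679.
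- J. Pearl (1995). Causal diagrams for empirical research. *Biometrika* 82.
- C. E. Shannon (1949). Communication theory of secrecy systems. *Bell Syst. Tech. J.* 28.
- I. Shpitser and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- J. Tian and J. Pearl (2002). A general identification condition for causal effects. *AAAI*.
- B. van der Zander, E. Mohammadi and M. Liśkiewicz (2026). Minimal front-door adjustment sets: Fast algorithms for a generalized complete criterion. arXiv:2612.29405.
- M. Wienöbst, B. van der Zander and M. Liśkiewicz (2024). Linear-time algorithms for front-door adjustment in causal graphs. *AAAI*.
- C. Wu and E. Robeva (2026). Generalization of Pearl's front-door criterion. arXiv:2604.15288.
- C. Yvernes et al. (2025). Relaxing partition admissibility in Cluster-DAGs: A causal calculus with arbitrary variable clustering. arXiv:2511.01396.

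## Appendix A: Earlier criteria and complexity hypotheses

Write $\perp_m$ for m-separation. The graph $\mathcal G_{\overline{\mathbf A}}$ omits the arcs with an arrowhead in $\mathbf A$, and $\mathcal G_{\underline{\mathbf A}}$ omits the directed arcs with their tail in $\mathbf A$. The criterion of Mao and Little (2025) asks for a triple such that:

- **FDR1:** Every directed path from $\mathbf X^*$ to $\mathbf Y^*$ meets $\mathbf M^*$.
- **FDR2:** $\mathbf X^*\perp_m\mathbf M^*$ in $\mathcal G_{\underline{\mathbf X^*}}$.
- **FDR3:** For each $M\in\mathbf M^*$, $\ \mathbf Y^*\perp_m M\mid\mathbf X^*\cup(\mathbf M^*\setminus\{M\})$ in $\mathcal G_{\overline{\mathbf X^*}\underline{M}}$.

The *Wu–Robeva conditions* are FDR2 and $\mathbf X^*\perp_m\mathbf Y^*\mid\mathbf M^*$ in $\mathcal G_{\overline{\mathbf X^*}}$. They imply (1) for all models with positive densities (Wu and Robeva, 2026; in this form, Freni et al., 2026, Theorem 3.5).

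We use two standard facts. Every node of an open path is an ancestor of an endpoint or of the conditioning set. Two sets are m-connected given $\emptyset$ exactly when an ancestor of one equals, or is a sibling of, an ancestor of the other.

ETH implies that 3-SAT with $n$ variables and $m$ clauses cannot be solved in time $2^{o(n+m)}$ (Impagliazzo et al., 2001). SETH implies that CNF-SAT cannot be solved in time $(2-\varepsilon)^n$ times a polynomial in the formula length, for any $\varepsilon\in(0,1)$ (Impagliazzo and Paturi, 2001).

## Appendix B: Proofs

### B.1 Proof for Theorem 1: Adjustment from a partition

Since $\mathbf V^-$ is ancestral, we may ignore all other nodes. Let $\mathbf W'=\mathbf M^*\cap\mathbf W$. Write $\mathbf x,\mathbf k,\mathbf w,\mathbf m$ for values of $\mathbf X^*,\mathbf K,\mathbf W',\mathbf M^*$.

By hypothesis, $\mathrm{Pa}(\mathbf K)\subseteq\mathbf K\cup\mathbf X^*\cup\mathbf W'$. Let $E$ be the event that each mechanism of $\mathbf K$ returns its coordinate of $\mathbf k$ when its parents are given the values in $(\mathbf k,\mathbf x,\mathbf w)$. Let $\kappa(\mathbf k,\mathbf x,\mathbf w)$ be its probability, which is a c-factor in the sense of Tian and Pearl (2002). Let $E'$ be the event that $(\mathbf X^*,\mathbf W',\mathbf Y)=(\mathbf x,\mathbf w,\mathbf y)$ under $do(\mathbf k)$.

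The observational event $(\mathbf k,\mathbf x,\mathbf w,\mathbf y)$ equals $E\cap E'$. Indeed, if $\mathbf K=\mathbf k$, then $do(\mathbf k)$ changes nothing. Conversely, on $E\cap E'$ the solution under $do(\mathbf k)$ also solves the original equations, whose solution is unique. By FDP3, $E$ and $E'$ depend on disjoint sets of exogenous variables. Hence

$$
p(\mathbf k,\mathbf x,\mathbf w,\mathbf y)=\kappa(\mathbf k,\mathbf x,\mathbf w)\,p(\mathbf x,\mathbf w,\mathbf y\mid do(\mathbf k)). \tag{2}
$$

The same argument applies under $do(\mathbf x)$, with second factor $p(\mathbf w,\mathbf y\mid do(\mathbf k),do(\mathbf x))$. Every directed path from $\mathbf S$ to $\mathbf W'\cup\mathbf Y$ meets $\mathbf K$, so $do(\mathbf x)$ can be dropped from this factor:

$$
p(\mathbf k,\mathbf w,\mathbf y\mid do(\mathbf x))=\kappa(\mathbf k,\mathbf x,\mathbf w)\,p(\mathbf w,\mathbf y\mid do(\mathbf k)). \tag{3}
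$$

The set $\mathbf C\cup\mathbf S$ is ancestral, so $\mathbf X^*$ is a function of its exogenous variables and is unaffected by $do(\mathbf k)$. Under $do(\mathbf k)$, the set $\mathbf W'$ is a function of $\mathbf k$ and the exogenous variables of $\mathbf W$. These two exogenous sets are disjoint by FDP3. Therefore

$$
p(\mathbf x,\mathbf w\mid do(\mathbf k))=p(\mathbf x)\,p(\mathbf w\mid do(\mathbf k)). \tag{4}
$$

The factor $p(\mathbf x,\mathbf w,\mathbf y\mid do(\mathbf k))$ depends on $\mathbf k$ only through $\mathbf K\cap\mathrm{Pa}(\mathbf W\cup\mathbf R)\subseteq\mathbf M^*$. Write it as $h(\mathbf x,\mathbf y,\mathbf m)$. Let $h(\mathbf y,\mathbf m)$ be its sum over $\mathbf x$, and $h(\mathbf m)$ its sum over $\mathbf x$ and $\mathbf y$. Let $\bar\kappa(\mathbf x,\mathbf m)$ be the sum of $\kappa$ over the values of $\mathbf K\setminus\mathbf M^*$.

By (2) and (4),

$$
p(\mathbf x,\mathbf m,\mathbf y)=\bar\kappa(\mathbf x,\mathbf m)\,h(\mathbf x,\mathbf y,\mathbf m),\qquad
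p(\mathbf x,\mathbf m)=\bar\kappa(\mathbf x,\mathbf m)\,p(\mathbf x)\,h(\mathbf m).
$$

Positivity lets us divide, which gives

$$
p(\mathbf m\mid\mathbf x)=\bar\kappa(\mathbf x,\mathbf m)\,h(\mathbf m),\qquad
\sum_{\mathbf x'}p(\mathbf y\mid\mathbf x',\mathbf m)\,p(\mathbf x')=\frac{h(\mathbf y,\mathbf m)}{h(\mathbf m)}.
$$

By (3), the product of these two expressions is $p(\mathbf m,\mathbf y\mid do(\mathbf x))$. Summing over $\mathbf m$ proves (1). ∎

We also check the Wu–Robeva conditions. In $\mathcal G_{\underline{\mathbf X^*}}$, the ancestors of $\mathbf M^*$ lie in $\mathbf K\cup\mathbf W$ and those of $\mathbf X^*$ lie in $\mathbf C\cup\mathbf S$. With FDP3 this gives FDR2.

Next suppose that a path from $\mathbf X^*$ to $\mathbf Y$ is open given $\mathbf M^*$ in $\mathcal G_{\overline{\mathbf X^*}}$, with only its first node in $\mathbf X^*$. Its other nodes are ancestors of $\mathbf Y\cup\mathbf M^*$ in that graph, so they lie in $\mathbf V^-\setminus\mathbf S$. The path therefore enters $\mathbf K$ at once, and it leaves $\mathbf K$ by a directed arc whose tail is in $\mathbf M^\circ$. That tail blocks the path, a contradiction.

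### B.2 Proof for Lemma 1: Sealed pairs give partitions

Take $\mathbf P,\mathbf D,\mathbf K,\mathbf A$ from Definition 3, and put

$$
\mathbf C=\mathbf P\cap\mathbf D,\qquad \mathbf S=\mathbf V^-\setminus\mathbf D,\qquad \mathbf W=\mathbf A\setminus\mathbf K,\qquad \mathbf R=\mathbf D\setminus(\mathbf P\cup\mathbf A).
$$

By S2, the five blocks partition $\mathbf V^-$. A node of $\mathbf S$ is an ancestor of $\mathbf X$ or has a directed path to $\mathbf Y$ that meets $\mathbf X^*$. Hence $\mathbf C\cup\mathbf S=\mathbf P\cap\mathbf V^-$, which is ancestral. We also have

$$
\mathrm{Pa}(\mathbf D)\subseteq\mathbf D\cup\mathbf X^*,\qquad \mathrm{Pa}(\mathbf A)\subseteq\mathbf A\cup\mathbf X^*,\qquad \mathrm{Ch}(\mathbf X^*)\cap\mathbf D\subseteq\mathbf K. \tag{5}
$$

**FDP1.** We have $\mathbf X\subseteq\mathbf S$, and $\mathbf Y\subseteq\mathbf D\setminus\mathbf K$ by S1. A directed arc from $\mathbf Y$ into $\mathbf K$ would be private, which would put its tail in $\mathbf K$. So $\mathbf Y\cap\mathrm{Pa}(\mathbf K)=\emptyset$.

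**FDP2.** Since $\mathbf C\cup\mathbf S$ is ancestral, $\mathrm{Pa}(\mathbf S)\subseteq\mathbf C\cup\mathbf S$. By (5), $\mathrm{Pa}(\mathbf K)\subseteq\mathbf S\cup\mathbf A$, and no node of $\mathbf C\cup\mathbf W\cup\mathbf R$ has a parent in $\mathbf X^*$. It follows that $\mathrm{Pa}(\mathbf C)\subseteq\mathbf P\cap\mathbf D=\mathbf C$, $\mathrm{Pa}(\mathbf W)\subseteq\mathbf A$ and $\mathrm{Pa}(\mathbf R)\subseteq\mathbf D$.

**FDP3.** A bidirected arc of $\mathcal G^-$ with no end in $\mathbf A$ lies within $\mathbf C\cup\mathbf S\cup\mathbf R$. If it has an end in $\mathbf A$, then by S2 it lies within $\mathbf D\setminus\mathbf P$. It is then private, so it lies within $\mathbf K$ or within $\mathbf W\cup\mathbf R$.

Finally, (5) gives $\mathbf X^\circ\subseteq\mathbf X^*$. Each node of $\mathbf M^\circ$ is the tail of an arc between $\mathbf K$ and $\mathbf D\setminus\mathbf K$. Such an arc is not private, so $\mathbf M^\circ\subseteq\mathbf M^*$. ∎

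### B.3 Proof for Lemma 2: Unsealed pairs have maximal deficiency

Choose $N\ge2$ with $1-2/N>c$. We first build a model that need not be positive. The value of a node is a tuple of *registers*, and its state space is the product of their ranges. A node without registers is constant. To *forward* a quantity along a directed path, we store it at the first node and give each later node a new register that copies its predecessor's. All random quantities introduced below are drawn independently.

**The target node.**

- *Case 1: S1 fails.* Choose $T\in\mathbf K\cap\mathbf Y$.
- *Case 2: S1 holds and S2 fails.* Choose $A_0\in\mathbf A$ and $P_0\in\mathbf P$ that are equal or are siblings. Choose $T\in\mathbf K$ that is reached from $A_0$ by a directed path avoiding $\mathbf X^*$.

In both cases there is a path $V_0,\dots,V_r=T$ of private arcs, with $r\ge0$, such that $V_0$ is a child of some $X_0\in\mathbf X^*$.

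**The pads.** Give $X_0$ a register $\rho_0$, drawn uniformly from $\mathbb Z_N$ by its noise. For $1\le i\le r$, attach a uniform $\rho_i\in\mathbb Z_N$ to the arc between $V_{i-1}$ and $V_i$. If the arc is bidirected, $\rho_i$ is part of its latent. If it is directed, $\rho_i$ is drawn by the noise of its tail and stored there in a register. Either way both ends can read $\rho_i$. Because the arc is private, $\rho_i$ is not a register of $\mathbf M^*$.

For $1\le i\le r$, the node $V_{i-1}$ computes $\beta_i=\rho_{i-1}-\rho_i$. Forward $\beta_i$ to $\mathbf Y$ along a directed path in $\mathbf D$. Note that

$$
\beta_1+\dots+\beta_r+\rho_r=\rho_0. \tag{6}
$$

**Releasing the last pad.** In Case 1, the node $T\in\mathbf Y$ stores $\gamma=\rho_r$. The only register of $\mathbf X^*$ is $\rho_0$. Let $\mathbf x_j$ be the value $\rho_0=j$.

In Case 2, introduce a switch $\tau\in\{0,1\}$ with $\Pr(\tau=0)=1/N$. It is part of the noise of $A_0$ if $A_0=P_0$, and of the latent on $A_0\leftrightarrow P_0$ otherwise. Then:

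- Forward $\tau$ from $A_0$ to $T$ along a path avoiding $\mathbf X^*$.
- Separately, forward $\tau$ from $P_0$ to $\mathbf X^*$, stopping at the first node of $\mathbf X^*$. Call the register at that node $\tau'$.
- Let $T$ compute $\gamma=\tau\rho_r$, and forward $\gamma$ to $\mathbf Y$ within $\mathbf D$.

The registers of $\mathbf X^*$ are now $(\rho_0,\tau')$. Let $\mathbf x_j=(j,0)$.

In both cases every value of $\mathbf X^*$ has positive probability.

**The law $p(\mathbf m^*\mid\mathbf x_j)$ does not depend on $j$.** Each register of $\mathbf M^*$ holds some $\beta_i$ or, in Case 2, $\tau$ or $\gamma$. In Case 2, conditioning on $\tau'=0$ forces $\tau=\gamma=0$. Given $\mathbf X^*=\mathbf x_j$, the vector $(\rho_1,\dots,\rho_r)$ is uniform, and the map from it to $(\beta_1,\dots,\beta_r)$ is a bijection. So the latter vector is uniform for every $j$.

**Under intervention, $\mathbf Y$ recovers $j$.** Let $f(\mathbf Y)$ be the sum of the copies of $\beta_1,\dots,\beta_r,\gamma$ delivered to $\mathbf Y$. Their routes avoid $\mathbf X^*$, and so does the route of $\tau$ to $T$. Under $do(\mathbf x_j)$ we therefore have $\gamma=\rho_r$ with probability at least $1-1/N$. On that event, (6) gives $f(\mathbf Y)=j$.

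**The deficiency.** For any kernel $g$, the law $\mu=\sum_{\mathbf m^*}p(\mathbf m^*\mid\mathbf x_j)\,g(\cdot\mid\mathbf m^*)$ is the same for all $j$. Some $j$ has $\mu(f=j)\le1/N$. For that $j$, the distance between $\mu$ and $p(\cdot\mid do(\mathbf x_j))$ is at least $1-2/N$. So the deficiency exceeds $c$.

**Positivity.** Let each node, independently with probability $\eta$, replace its computed value by a uniform element of its state space. For $\eta>0$ this is a positive model. All joint observational and interventional probabilities are polynomials in $\eta$. Since $p(\mathbf x^*)>0$ at $\eta=0$, both $p(\mathbf m^*\mid\mathbf x^*)$ and $p(\mathbf y\mid do(\mathbf x^*))$ are continuous there.

Kernels do not increase total variation. The deficiency therefore changes by at most the sum of the largest total variation changes in these two families of laws. It still exceeds $c$ for small $\eta>0$. ∎

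### B.4 Proof for Theorem 2: Equivalence

Statement 2 implies Statement 1 by Theorem 1. Statement 1 implies Statement 3 with $c=0$.

Suppose Statement 2 fails, and let $c<1$. By Lemma 1, no pair $(\mathbf X^*,\mathbf M^*)$ is sealed. For each of these finitely many pairs, Lemma 2 gives a model in which $(\mathbf X^*,\mathbf Y,\mathbf M^*)$ has deficiency above $c$. Let $\mathcal M$ be the independent product of these models, in which each variable is the tuple of its versions in the factors. It is a positive model of $\mathcal G$.

Take any triple $(\mathbf X^*,\mathbf Y^*,\mathbf M^*)$ and any kernel $g$ in $\mathcal M$. Use index 1 for the factor chosen for $(\mathbf X^*,\mathbf M^*)$, and index 2 for the product of the other factors. Then

$$
p(\mathbf m_1,\mathbf m_2\mid\mathbf x_1,\mathbf x_2)=p_1(\mathbf m_1\mid\mathbf x_1)\,p_2(\mathbf m_2\mid\mathbf x_2).
$$

Fix $\mathbf x_2$. Marginalize $g$ to the first-factor coordinates $\mathbf y_1$ of $\mathbf Y$, and define the kernel

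$$
g_1(\mathbf y_1\mid\mathbf m_1)=\sum_{\mathbf m_2}p_2(\mathbf m_2\mid\mathbf x_2)\,g(\mathbf y_1\mid\mathbf m_1,\mathbf m_2).
$$

At $(\mathbf x_1,\mathbf x_2)$, the two laws in Definition 1 have the marginals $p_1(\mathbf y_1\mid do(\mathbf x_1))$ and $\sum_{\mathbf m_1}p_1(\mathbf m_1\mid\mathbf x_1)\,g_1(\mathbf y_1\mid\mathbf m_1)$. By the choice of the first factor, these are more than $c$ apart for some $\mathbf x_1$. Marginalization does not increase total variation, so every triple has deficiency above $c$ in $\mathcal M$. Since $c<1$ was arbitrary, Statement 3 fails. ∎

### B.5 Proof for Proposition 1: The FDR criterion as a partition

Given a partition with $\mathbf W=\emptyset$, consider the triple $(\mathbf S,\mathbf Y,\mathbf K)$. FDR1 holds because children of $\mathbf S$ in $\mathcal G^-$ lie in $\mathbf S\cup\mathbf K$. FDR2 was checked at the end of B.1.

For FDR3, suppose a path from $M\in\mathbf K$ to $\mathbf Y$ is open given $\mathbf S\cup(\mathbf K\setminus\{M\})$ in $\mathcal G_{\overline{\mathbf S}\underline M}$. The path lies in $\mathbf V^-$. The first arc by which it leaves $\mathbf K$ is directed, and its tail lies in $\mathbf S\cup\mathbf K$. The tail is not $M$, whose outgoing arcs were removed. So it is a conditioned non-collider, a contradiction.

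Conversely, let $(\mathbf X^*,\mathbf Y^*,\mathbf M^*)$ satisfy FDR1–3. Take $\mathbf P$ and $\mathbf D$ from Definition 3. Let $\mathbf Q$ be the set of ancestors of $\mathbf Y$ in $\mathcal G(\mathbf V\setminus(\mathbf X^*\cup\mathbf M^*))$, and this time put $\mathbf K=\mathbf D\setminus\mathbf Q$. Each $V\in\mathbf K$ has a directed path to $\mathbf Y$ in $\mathbf D$, and this path meets $\mathbf M^*$. Its segment up to the first node $M_V\in\mathbf M^*$ stays in $\mathbf K$. We obtain three facts.

- By FDR1, $\mathrm{Ch}(\mathbf X^*)\cap\mathbf D\subseteq\mathbf K$.
- By FDR2, no node of $\mathbf K$ lies in $\mathbf P$ or has a sibling in $\mathbf P$.
- No $V\in\mathbf K$ has a parent or sibling $U\in\mathbf Q$. Otherwise, join $M_V\leftarrow\dots\leftarrow V$, the arc between $V$ and $U$, and a directed path in $\mathbf Q$ from $U$ to $\mathbf Y$. The resulting path starts with an arrowhead at $M_V$, has no collider, and has no interior node in $\mathbf X^*\cup\mathbf M^*$. It violates FDR3.

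Put $\mathbf C=\mathbf P\cap\mathbf D$, $\mathbf S=\mathbf V^-\setminus\mathbf D$, $\mathbf W=\emptyset$ and $\mathbf R=\mathbf Q\setminus\mathbf P$. The three facts give (5) with $\mathbf A=\mathbf K$, so FDP2 follows as in B.2. They also show that siblings of $\mathbf K$ in $\mathcal G^-$ lie in $\mathbf K$, which gives FDP3. FDP1 holds because $\mathbf X\subseteq\mathbf S$, $\mathbf Y\subseteq\mathbf Q$ and $\mathbf Q\cap\mathrm{Pa}(\mathbf K)=\emptyset$. ∎

### B.6 Proof for Theorem 4: Correctness, completeness and running time

**Correctness.** Suppose a pass returns. FDP1 follows from H1, the test in step 3 and $\mathbf K\subseteq\mathbf F$.

For FDP2, we have $\mathrm{Pa}(\mathbf C)\subseteq\mathbf C$ by choice, $\mathrm{Pa}(\mathbf S)\subseteq\mathbf C\cup\mathbf S$ by H2, and $\mathrm{Pa}(\mathbf K\cup\mathbf W)\subseteq\mathbf B$ by H2 and H4. A child of $\mathbf S$ is not in $\mathbf C$, so by H3 it lies in $\mathbf S\cup\mathbf K$. Thus $\mathbf W$ and $\mathbf R$ have no parents in $\mathbf S$.

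For FDP3, H1 and the test give $\mathbf K_0\subseteq\mathbf K$, so $\mathbf K$ is a union of districts. By H4, no node of $\mathbf W$ has a sibling in $\mathbf C\cup\mathbf S$. The blocks therefore form a front-door partition, and the output is valid by Theorem 1.

**Completeness.** If a valid triple exists, Theorem 2 gives a partition $(\mathbf C',\mathbf S',\mathbf K',\mathbf W',\mathbf R')$. The block $\mathbf C'$ is ancestral and avoids $\mathbf X$, so it avoids $\mathrm{De}(\mathbf X)$. Consider the pass in which $\mathbf C=\mathbf C'$ and $\mathbf K_0$ is the union of the non-singleton districts in $\mathbf K'$. Then $\mathbf K'\subseteq\mathbf F$. By Table 1, the sets $\mathbf S'$ and $\mathbf S'\cup\mathbf K'\cup\mathbf W'$ satisfy H1–H4. The least solution thus has $\mathbf S\subseteq\mathbf S'$, and it passes the test.

**Running time.** There are at most $2^{q+d}$ passes. In each, H1–H4 and $\mathbf S\subseteq\mathbf B$ form a definite Horn formula of size $O(|\mathcal G|)$. Its least solution is found in linear time by unit propagation (Dowling and Gallier, 1984). ∎

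### B.7 Proof for Theorem 5: Hardness

A partition can be checked in linear time, so both problems are in NP by Theorem 2 and Proposition 1. In this proof, lower-case letters denote nodes and Boolean variables. We use Table 1 throughout. In particular, no parent of $Y$ lies in $\mathbf S$.

**Part 1.** We first rewrite a 3-CNF formula using only clauses of the forms

$$
(u),\qquad(\neg u\vee\neg w),\qquad(u\vee v\vee\neg w).
$$

Introduce a variable $[\ell]$ for each literal $\ell$, and a variable $c$ with the clause $(c)$. The clauses $(\neg[\ell]\vee\neg[\neg\ell])$ and $([\ell]\vee[\neg\ell]\vee\neg c)$ make $[\ell]$ and $[\neg\ell]$ complementary. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $([\ell_1]\vee[\ell_2]\vee\neg[\neg\ell_3])$. The new formula is equisatisfiable with the old one and has linear size.

The graph has nodes $X$ and $Y$, and for each variable $u$ a node with the arc $u\to X$. Each clause adds the following arcs, with fresh nodes $a,z,f,b,b'$:

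- For $(u)$: $\ u\to Y$.
- For $(\neg u\vee\neg w)$: $\ u\to a\to z\to Y$, $\ w\leftarrow f\to z$, and $X\to a$.
- For $(u\vee v\vee\neg w)$: $\ u\to a\to z\to Y$, $\ w\leftarrow f\to z$, $\ z\to b\leftarrow v$, and $b\to b'\to Y$.

Listing the nodes by type in the order $f$, variables, $X,a,z,b,b',Y$ gives a topological order. Every node is an ancestor of $Y$, and the graph has linear size.

*A partition gives a satisfying assignment.* Each variable node is a parent of $X$, so it lies in $\mathbf C\cup\mathbf S$. Read $\mathbf C$ as true and $\mathbf S$ as false. A clause $(u)$ holds because $u\to Y$.

Suppose another clause is violated. Then $w\in\mathbf C$, so $f\in\mathbf C$. Since $z$ is a child of $f$ and a parent of $Y$, we get $z\in\mathbf C\cup\mathbf R$.

- For $(\neg u\vee\neg w)$, the node $a$ has parents $u\in\mathbf C$ and $X\in\mathbf S$, so $a\in\mathbf S$. Then $z\in\mathbf S\cup\mathbf K$, a contradiction.
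- For $(u\vee v\vee\neg w)$, we have $u,v\in\mathbf S$, so $a,b\in\mathbf S\cup\mathbf K$. Then $a\to z$ excludes $z\in\mathbf C$, and $z\to b$ excludes $z\in\mathbf R$, a contradiction.

*A satisfying assignment gives a partition.* Put $X$ and the false variables in $\mathbf S$, the true variables in $\mathbf C$, and $Y$ in $\mathbf R$. Place the clause nodes as follows.

| Clause | Case | $a$ | $z$ | $f$ | $b$ | $b'$ |
|---|---|---|---|---|---|---|
| $\neg u\vee\neg w$ | $u$ false | K | R | C | – | – |
| $\neg u\vee\neg w$ | $u$ true, $w$ false | S | K | S | – | – |
| $u\vee v\vee\neg w$ | $u$ true | C | C | C | S | K |
| $u\vee v\vee\neg w$ | $u$ false, $v$ true | K | R | C | R | R |
| $u\vee v\vee\neg w$ | $u,v,w$ false | K | K | S | K | K |

Every arc is permitted by Table 1, and $\mathbf W=\emptyset$. By Theorem 2 and Proposition 1, satisfiability is equivalent both to the existence of a valid triple and to the FDR criterion. The ETH bound follows from the linear size.

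**Part 2.** Take a CNF formula with $n$ variables and non-empty clauses. Start with nodes $X,Y$ and proceed in three steps.

- For each variable $u$, add nodes $[u],[\neg u],t_u$ and the arcs $X\to[u]\leftrightarrow t_u\leftarrow[\neg u]\leftrightarrow X$.
- For each clause $\ell_1\vee\dots\vee\ell_k$, set $z_0=X$. For $1\le j\le k$, add fresh nodes $z_j,b_j$ and the arcs $z_{j-1}\to b_j\leftarrow z_j\leftrightarrow[\ell_j]$. Also add $z_k\to Y$.
- For each node $v\ne X,Y$ created so far, add nodes $v^-,v^+$ and the path $X\to v^-\to v\to v^+\to Y$.

The graph is acyclic and has linear size. Every node lies on a directed path from $X$ to $Y$, so $q=0$ and every partition has $\mathbf C=\emptyset$. Each non-singleton district contains $X$ or one of the $n$ nodes $[u]$. The district of $X$ is not free, so $d\le n$.

*A partition gives a satisfying assignment.* Make $u$ false exactly when $[u]\in\mathbf S$. If $u$ is true, then $[u]\in\mathbf K$ and hence $t_u\in\mathbf K$. In that case $[\neg u]$ is a parent of $\mathbf K$ and a sibling of $X$, so $[\neg u]\in\mathbf S$. Thus every false literal has its node in $\mathbf S$.

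Suppose all literals of a clause are false. If $z_{j-1}\in\mathbf S$, then $b_j\in\mathbf S\cup\mathbf K$, so $z_j\notin\mathbf R$. The sibling $[\ell_j]\in\mathbf S$ excludes $z_j\in\mathbf K\cup\mathbf W$. Hence $z_j\in\mathbf S$. By induction $z_k\in\mathbf S$, which contradicts $z_k\to Y$.

*A satisfying assignment gives a partition.* Put $X\in\mathbf S$ and $Y\in\mathbf R$, and place the other nodes as follows.

- If $u$ is true, put $[u],t_u\in\mathbf K$ and $[\neg u]\in\mathbf S$. If $u$ is false, put $[u]\in\mathbf S$ and $t_u,[\neg u]\in\mathbf R$.
- In a clause whose first true literal is $\ell_i$, put $z_j\in\mathbf S$ for $j<i$. For $j\ge i$, put $z_j$ in $\mathbf K$, $\mathbf W$ or $\mathbf R$ according as $[\ell_j]$ lies in $\mathbf K$, $\mathbf R$ or $\mathbf S$. In particular, $z_i\in\mathbf K\cup\mathbf W$.
- In the same clause, put $b_j\in\mathbf K$ for $j\le i$ and $b_j\in\mathbf R$ for $j>i$.
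- If $v\in\mathbf S$, put $v^-\in\mathbf S$ and $v^+\in\mathbf K$. Otherwise put $v^-\in\mathbf K$ and $v^+\in\mathbf R$.

Every arc is permitted by Table 1. By Theorem 2, the formula is satisfiable exactly when a valid triple exists. This proves NP-hardness, and since $d\le n$ it also proves the SETH bound. ∎
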